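\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sb}{{\bar S}}
\newcommand{\Gt}{\tilde G}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\title{Beyond Lipschitz Sampling: Near-Optimal Oracle Complexity\\
for Regularized Convex Optimization with Blocks of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-uniform sampling improves the dependence of block-coordinate descent on
the blockwise Lipschitz constants $L_1\ge\dots\ge L_N$. We determine the best
possible dependence, up to logarithmic factors, for convex problems with a
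block-separable regularizer and blocks of bounded size. An oracle call returns
the value of the smooth term and one partial gradient. The constants $L_i$ and
a bound $R$ on the distance to a solution are known. We give a randomized
method that reaches expected error $\epsilon$ with
\[
\tilde O\Bigl(\sum_{i=1}^N\min\bigl\{i,\;1+\sqrt{L_iR^2/\epsilon}\bigr\}\Bigr)
\]
calls. Thus the $i$th largest constant contributes at most $i$ to the sum,
however large it is. The bound can be smaller by a power of $N$ than the bounds
for accelerated coordinate descent, for cutting-plane methods, and for their
nested combination. A lower bound that matches it up to logarithmic factors
follows from a recent theorem of Dorn et al. The results concern the number of
oracle calls, not running time.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:F}
\min_{x\in\R^n}\;F(x):=f(x)+\psi(x),\qquad \psi(x)=\sum_{i=1}^N\psi_i(x_i),
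\end{equation}
in which $f:\R^n\to\R$ is convex and differentiable, and each $\psi_i$ is
proper, closed, and convex. The block $x_i$ has dimension $n_i$, and $U_i$ is
the matrix that embeds it in $\R^n$. All norms are Euclidean. We assume that
\begin{equation}\label{eq:L}
\|\nabla_if(x+U_iy)-\nabla_if(x)\|\le L_i\|y\|
\quad\text{for all }x\in\R^n,\ y\in\R^{n_i},
\end{equation}
and number the blocks so that $L_1\ge\dots\ge L_N\ge0$. We also assume that
$F$ has a minimizer $x^*$ within distance $R>0$ of a given point $x^0$, and we
write $F^*=F(x^*)$.

A method knows $\psi$, $x^0$, $R$, and the $L_i$. It learns about $f$ through
\emph{calls}: a call at $(x,i)$ returns $f(x)$ and $\nabla_if(x)$. This is the
information used by block-coordinate descent (BCD) with a line search. Given
$\epsilon>0$, we ask how many calls are needed to find $x$ with
$\E F(x)-F^*\le\epsilon$. The answer will be expressed through
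\begin{equation}\label{eq:K}
K_i:=1+\sqrt{L_iR^2/\epsilon},\qquad
\cK:=\sum_{i=1}^N\min\{i,K_i\},\qquad \cL:=\log(2nK_1).
\end{equation}
The notation $\tilde O$ hides powers of $\cL$.

For $\psi\equiv0$, Nesterov \cite{Nes12} showed that sampling in proportion to
$L_i$ replaces $NL_1$ by $\sum_iL_i$ in the complexity of BCD. Lee and Wright
\cite{LW20} obtained this improvement for \eqref{eq:F}. They also allowed the
metric and the sampling distribution to vary, and they observed experimentally
that a variable metric can help considerably. Their work suggests asking how
far the dependence on $L_1,\dots,L_N$ can be reduced when a method may adapt
both its geometry and its sampling.

We know of three earlier answers, which we state for blocks of bounded size.
Accelerated BCD needs $O(\sum_iK_i)$ calls when $\psi\equiv0$
\cite{AQRY16,NS17}, and it has proximal versions \cite{FR15,QR16}.
Cutting-plane methods need $\tilde O(N^2)$ calls. Finally, one can apply
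cutting planes to the first $k$ blocks and minimize over the others at every
step, as in \cite{GAG21}. With accelerated BCD as the inner solver, the cost is
of order $k(k+\sum_{i>k}K_i)$, up to logarithms.

Our contributions are the following.
\begin{enumerate}
\item For blocks of bounded size, we solve \eqref{eq:F} with $O(\cK\cL^4)$
calls (Corollary~\ref{cor:bounded}). In particular,
$\tilde O(k^2+\sum_{i>k}K_i)$ calls suffice for every $k$, so the cost of
removing the $k$ largest constants is additive. The initial objective value
does not enter the bound. Theorem~\ref{thm:main} gives an upper bound for
arbitrary block sizes.
\item For every choice of $L_1,\dots,L_N$, every randomized method with a fixed
budget needs $\Omega(\cK/\log(2N))$ calls (Theorem~\ref{thm:lower}). We deduce
this from the lower bound of Dorn et al.\ \cite{Dor26} for a single Lipschitz
constant.
\item For blocks of bounded size and a known quadratic growth constant $\mu$,
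we obtain linear convergence, with $L_iR^2/\epsilon$ replaced by $8L_i/\mu$
(Corollary~\ref{cor:growth}).
\end{enumerate}
As an example, let the blocks be scalars, let $K_i=N^2$ for $i\le\sqrt N$, and
let $K_i=2$ otherwise. Up to logarithms, the three earlier bounds are $N^{5/2}$,
$N^2$, and $N^{3/2}$, while $\cK\le3N$.

The method combines proximal block steps with cuts in the whole space. The
main difficulty is that an exact cut costs $N$ calls, and the example needs
about $\sqrt N$ cuts. We therefore build each cut from a sample of the blocks.
To control the sampling error, we select one sampled block after each cut and
include it in all later cuts of the current phase.

Section~\ref{sec:alg} describes the method and Section~\ref{sec:analysis}
analyzes it. Section~\ref{sec:bounded} treats blocks of bounded size and proves
the lower bound. Sections~\ref{sec:related} and~\ref{sec:impl} discuss related
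work and implementation, and Section~\ref{sec:concl} concludes.

\section{Proposed Algorithm}\label{sec:alg}

Let $h$ be the smallest positive integer such that the blocks with $K_i>h$ have
total dimension at most $h$. Then $h\le n$. We call these blocks \emph{stiff},
denote their index set by $S$, and denote its complement by $\Sb$. The
corresponding parts of a vector are $x_S$ and $x_\Sb$. If $\Sb$ is empty, we
append a scalar block on which $F$ does not depend, with Lipschitz constant
zero. This changes our bounds by at most a constant factor.

We first make three changes to the problem. We translate so that $x^0=0$. We
compute $\nabla f(0)$ with $N$ calls and move the linear function
$\nabla f(0)^\top x$ from $f$ to $\psi$. We add to each $\psi_i$ the indicator
of $\{\|x_i\|\le R\}$. The point $x^*$ remains optimal, $F$ is unchanged on its
new domain, and now $\nabla f(0)=0$. We also recall that, for convex $f$,
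\eqref{eq:L} implies that $\nabla f$ is Lipschitz with constant $\sum_iL_i$
\cite[Lemma~2]{Nes12}.

For $\Delta>0$, let $F_\Delta(x):=F(x)+\Delta\|x\|^2/R^2$. We say that $x$ is
\emph{$\Delta$-good} if $F_\Delta(x)\le F^*+2\Delta$. A \emph{phase} attempts to
turn a $2\Delta$-good point into a $\Delta$-good one.
Algorithm~\ref{alg:outer} runs phases for decreasing values of $\Delta$.

\begin{algorithm}[ht]
\caption{BCD with sampled cuts}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Let $k_0\ge0$ be the least integer with
$\Delta_0:=2^{k_0}\epsilon/4\ge\frac12NR^2\sum_iL_i$;
\STATE $\bar x^0\leftarrow\argmin_x\{\psi(x)+\Delta_0\|x\|^2/R^2\}$;
\FOR{$k=1,\dots,k_0$}
\STATE Run $60k_0$ independent phases from $\bar x^{k-1}$ with
$\Delta=\Delta_k:=2^{-k}\Delta_0$;
\STATE Let $\bar x^k$ be the output with the smallest value of $F_{\Delta_k}$;
\ENDFOR
\STATE Return whichever of $\bar x^0$ and $\bar x^{k_0}$ has the smaller value
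of $F$.
\end{algorithmic}
\end{algorithm}

\paragraph{Parameters of a phase.}
A phase works with the rescaled objective $x\mapsto F(Rx)/\Delta$, for which we
keep the names $F$, $f$, $\psi$, and $x^*$. Then $\|x^*\|\le1$. Since
$\Delta\ge\epsilon/4$, the $i$th blockwise constant is at most $4K_i^2$, and so
\begin{equation}\label{eq:M}
\|\nabla f(x)\|\le M:=4\sqrt N\sum_iK_i^2\qquad\text{for }x\in\dom\psi.
\end{equation}
We put $\phi_i(x_i):=\psi_i(x_i)+\|x_i\|^2$, $\phi(x):=\sum_i\phi_i(x_i)$, and
$\Phi:=f+\phi$.

Let $A:=300$, and let $T=2^{J-1}$, where $J$ is the least positive integer for
which
\begin{equation}\label{eq:T}
T\ge\max\bigl\{32A^4Jh,\;Ah\log(A(1+M))\bigr\}.
\end{equation}
Thus $T=O(h\cL)$ and $J=O(\cL)$. We define
\begin{gather*}
\lambda:=\frac1{J^2},\qquad \sigma^2:=\frac AT,\qquad
\tau:=\frac{A^4J^2}{T},\qquad \omega:=\sqrt{\frac\tau A},\qquad
\rho:=\frac1{M^2+T},\\
\beta_i:=\frac1{2JK_i},\quad p_i:=\frac{16\lambda\tau}{\beta_i}\quad(i\in\Sb),
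\qquad \theta:=\Bigl(\sum_{i\in\Sb}\beta_i^{-1}\Bigr)^{-1},\qquad
B:=\Bigl\lceil\frac{A^2}{\theta T}\Bigr\rceil .
\end{gather*}
Since $K_i\le h$ on $\Sb$, \eqref{eq:T} gives $p_i=32A^4JK_i/T\le1$. A phase has
$T$ rounds. Each round has a center $z$, takes $B$ block steps, and makes one
cut.

\paragraph{Block steps.}
The state consists of two points $w,v\in\dom\phi$ and an upper estimate $r$ of
$\phi(w)$. At the start of a round we reset
\begin{equation}\label{eq:reset}
v_i\leftarrow\argmin_y\Bigl\{\phi_i(y)+\frac1{2\rho}\|y-z_i\|^2\Bigr\},
\qquad i\in S.
\end{equation}
A step forms $u:=(1-\theta)w+\theta v$, draws $i\in\Sb$ with probability
$\theta/\beta_i$, and computes
\begin{align}
v_i^+&:=\argmin_y\Bigl\{\nabla_if(u)^\top y+\phi_i(y)
+\frac{2\lambda}{\beta_i}\|y-z_i\|^2\Bigr\},\label{eq:vplus}\\
w^+&:=u+\beta_iU_i(v_i^+-v_i),\qquad
r^+:=(1-\theta)r+\theta\phi(v)+\beta_i\bigl(\phi_i(v_i^+)-\phi_i(v_i)\bigr),
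\label{eq:wplus}\\
D_i&:=f(w)+r-f(w^+)-r^++\frac\lambda2\|v_i^+-v_i\|^2-3\lambda\|v_i^+-z_i\|^2.
\label{eq:gain}
\end{align}
The step is accepted if its \emph{gain} $D_i$ is positive. It uses two calls,
one at $u$ and one at $w^+$.

\paragraph{Cuts.}
For a given step, \eqref{eq:vplus} defines $v_i^+$ for every $i\in\Sb$, whether
or not $i$ was drawn. Put $v_S^+:=v_S$ and
\begin{equation}\label{eq:G}
G_i:=\nabla_if(u)+\frac{z_i-v_i}{\rho}\quad(i\in S),\qquad
G_i:=\frac{4\lambda}{\beta_i}(z_i-v_i^+)\quad(i\in\Sb).
\end{equation}
The optimality conditions of \eqref{eq:reset} and \eqref{eq:vplus} say that
$G\in\nabla f(u)+\partial\phi(v^+)$. Since $z$ and $v_S$ are fixed during a
round, any block of $G$ can be computed at the end of the round with one call at
$u$.

We keep a set $P\supseteq S$ of \emph{pinned} blocks, which are always
evaluated. For $i\notin P$, we draw independent Bernoulli variables $\xi_i$ with
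means $p_i$, and set
\begin{equation}\label{eq:Gt}
\Gt_i:=G_i\quad(i\in P),\qquad \Gt_i:=\xi_iG_i/p_i\quad(i\notin P).
\end{equation}
We then draw one index $I\notin P$, with probability proportional to
$\|\Gt_I\|^2$, and add it to $P$. If all these norms vanish, nothing is added.
The cut of round $t$ is the convex function
\begin{equation}\label{eq:cut}
c_t(y):=\Bigl(1+\frac{\Gt^\top(y-z)}{s}\Bigr)_+,\qquad
s:=\frac12+\omega\|\Gt_\Sb\|,
\end{equation}
where $(\cdot)_+$ is the positive part.

The cuts reweight the Gaussian measure $\nu_0$ on $\R^n$ with mean zero and
covariance $\sigma^2\mathrm{Id}$:
\[
d\nu_t:=\exp\Bigl(\Lambda_t-\sum_{j<t}c_j\Bigr)d\nu_0,\qquad
\Lambda_t:=-\log\int\exp\Bigl(-\sum_{j<t}c_j\Bigr)d\nu_0.
\]
Let $\bar z^t$ and $\Sigma_t$ be the mean and covariance of $\nu_t$. We take
$z^0=0$. Later centers are chosen by any fixed rule that guarantees
\begin{equation}\label{eq:center}
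(z^t-\bar z^t)^\top\Sigma_t^{-1}(z^t-\bar z^t)\le1/100,
\end{equation}
for example $z^t=\bar z^t$. No calls are needed for this.
Algorithm~\ref{alg:phase} summarizes a phase.

\begin{algorithm}[ht]
\caption{One phase, in rescaled variables}\label{alg:phase}
\begin{algorithmic}[1]
\STATE Given $w^0\in\dom\phi$, set $w\leftarrow w^0$, $v\leftarrow w^0$,
$r\leftarrow\phi(w^0)$, $P\leftarrow S$, $z^0\leftarrow0$;
\FOR{$t=0,\dots,T-1$}
\STATE Set $z\leftarrow z^t$ and reset $v_S$ by \eqref{eq:reset};
\FOR{$j=1,\dots,B$}
\STATE Form $u$, draw $i$, and compute \eqref{eq:vplus}--\eqref{eq:gain};
\STATE If $D_i>0$, set $(w,v_i,r)\leftarrow(w^+,v_i^+,r^+)$;
\ENDFOR
\STATE Select one of these $B$ steps uniformly, and form $\Gt$ from its vector
$G$ by \eqref{eq:Gt};
\STATE Pin a block, form the cut \eqref{eq:cut}, and choose $z^{t+1}$ satisfying
\eqref{eq:center};
\ENDFOR
\STATE Among all values taken by $w$, return one with the smallest $\Phi(w)$.
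\end{algorithmic}
\end{algorithm}

To make the budget deterministic, we add an \emph{early stop}. The phase returns
at once if the total number of draws with $\xi_i=1$ exceeds $16000A^4/\theta$,
without making the corresponding calls of the current round.

\section{Convergence Analysis}\label{sec:analysis}

Every cut removes a fixed fraction of the remaining mass, so $\Lambda_T$ is at
least proportional to $T$. On the other hand, while the objective is large and
the block steps gain little, the cuts remove little mass near $x^*$. The total
gain is limited, so the objective must become small.

\subsection{One Phase}

In this subsection we subtract a constant from $F$ so that $F^*=0$, and we
assume that the input is $2\Delta$-good. In rescaled variables this means
$F(w^0)+2\|w^0\|^2\le4$. Hence
\begin{equation}\label{eq:start}
\Phi\ge0,\qquad \Phi(x^*)\le1,\qquad \Phi(w^0)\le4,\qquad \|w^0\|^2\le2.
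\end{equation}
The output is $\Delta$-good exactly when its value of $\Phi$ is at most $2$. We
ignore the early stop until the end of the proof of Theorem~\ref{thm:phase}. A
phase has finitely many possible outcomes, so all expectations below are finite.

The first lemma relates the vector $G$ of a step to its expected gain. Given the
state before the step, define
\[
\gamma:=\sum_{i\in\Sb}\frac{(D_i)_+}{\beta_i},\qquad
\Gamma^2:=\sum_{i\in\Sb}\frac{\|G_i\|^2}{p_i},\qquad
\chi:=\begin{cases}1&\text{if }\Phi(w)\le2,\\0&\text{otherwise.}\end{cases}
\]
Thus $\theta\gamma$ is the conditional expectation of the accepted gain.

\begin{lemma}\label{lem:step}
The state always satisfies $r\ge\phi(w)$. At every step,
\begin{equation}\label{eq:depth}
G^\top(z-x^*)\ge\frac12-2\chi-\gamma+\tau\Gamma^2+\frac\rho2\|G_S\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $\beta_j:=0$ for $j\in S$. We claim that there is always a point
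$a\in\dom\phi$ with
\begin{equation}\label{eq:inv}
w_j=(1-\beta_j)a_j+\beta_jv_j\ \text{ for all }j,\qquad
r\ge\sum_j\bigl[(1-\beta_j)\phi_j(a_j)+\beta_j\phi_j(v_j)\bigr].
\end{equation}
Initially we take $a=w^0$. Resetting $v_S$ does not affect \eqref{eq:inv}. In a
step, convexity shows that \eqref{eq:inv} remains true when $w$, $a$, and $r$ are
replaced by $u$, $(1-\theta)a+\theta v$, and $(1-\theta)r+\theta\phi(v)$.
Replacing $v_i$ by $v_i^+$ then gives \eqref{eq:inv} for $w^+$ and $r^+$. This
proves the claim, and convexity gives $r\ge\phi(w)$. In particular, $w$ and $u$
lie in $\dom\phi$.

Let $g:=\nabla f(u)$, and define
\[
\ell(y):=f(u)+g^\top(y-u)+\phi(y),\qquad \ell_i(y_i):=g_i^\top y_i+\phi_i(y_i).
\]
Then $\ell\le\Phi$ and $G\in\partial\ell(v^+)$. Since
$(1-\theta)(w-u)+\theta(v-u)=0$, convexity of $f$ gives
\[
f(u)\le(1-\theta)f(w)+\theta\bigl[f(u)+g^\top(v-u)\bigr].
\]
Since $4K_i^2\beta_i^2=\lambda$ for $i\in\Sb$, blockwise smoothness gives
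\[
f(w^+)\le f(u)+\beta_ig_i^\top(v_i^+-v_i)+\frac\lambda2\|v_i^+-v_i\|^2.
\]
Substituting these two inequalities and \eqref{eq:wplus} into \eqref{eq:gain},
we obtain
\[
D_i\ge\theta\bigl[f(w)+r-\ell(v)\bigr]
-\beta_i\bigl[\ell_i(v_i^+)-\ell_i(v_i)\bigr]-3\lambda\|v_i^+-z_i\|^2.
\]
We divide by $\beta_i$ and sum over $\Sb$. Using $\sum_{i\in\Sb}\theta/\beta_i=1$
and $r\ge\phi(w)$, we get
\begin{equation}\label{eq:gamma}
\gamma\ge\Phi(w)-\ell(v^+)-3\tau\Gamma^2,
\end{equation}
because
\[
\sum_{i\in\Sb}\frac\lambda{\beta_i}\|v_i^+-z_i\|^2
=\sum_{i\in\Sb}\frac{\beta_i}{16\lambda}\|G_i\|^2=\tau\Gamma^2 .
\]
The subgradient inequality and \eqref{eq:start} yield
\[
\ell(v^+)\le\ell(x^*)+G^\top(v^+-x^*)\le1+G^\top(z-x^*)-G^\top(z-v^+).
\]
By \eqref{eq:G}, \eqref{eq:M}, and $\rho M^2\le1$,
\[
G^\top(z-v^+)=4\tau\Gamma^2+\rho\,G_S^\top(G_S-g_S)
\ge4\tau\Gamma^2+\frac\rho2\|G_S\|^2-\frac12 .
\]
Inserting the last two displays into \eqref{eq:gamma} and using
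$\Phi(w)\ge2-2\chi$ proves \eqref{eq:depth}.
\end{proof}

Different blocks are updated in different rounds. We therefore measure the
movement of the centers in a way that lets each block have its own times:
\[
V_i:=\max_{0\le t_0<\dots<t_m\le T}\ \sum_{j=1}^m\|z_i^{t_j}-z_i^{t_{j-1}}\|^2,
\qquad V:=\sum_{i=1}^NV_i,
\]
where the maximum is also over $m$.

We use two standard facts. First, a nonzero linear functional of a random vector
with a log-concave density has a log-concave density. It is at least its mean
with probability at least $1/e$, and its density is at most the reciprocal of
its standard deviation \cite[Section~5]{LV07}. Second, if a density is
proportional to $\exp(-\|y\|^2/(2\sigma^2)-c(y))$ with $c$ convex, then its
covariance is at most $\sigma^2\mathrm{Id}$ \cite{BL76}.

\begin{lemma}\label{lem:centers}
For every outcome of the phase, $\Lambda_T\ge T/6$ and
$V\le8AJ^2\Lambda_T/T$.
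\end{lemma}

\begin{proof}
By the first fact and \eqref{eq:center}, the set
$\{y:\Gt^\top(y-z^t)\ge0\}$ has $\nu_t$-measure at least $1/e-1/10$. We have
$c_t\ge1$ on this set and $c_t\ge0$ everywhere. Hence
\begin{equation}\label{eq:incr}
\Lambda_{t+1}-\Lambda_t=-\log\int e^{-c_t}d\nu_t
\ge\Bigl(\frac1e-\frac1{10}\Bigr)\Bigl(1-\frac1e\Bigr)>\frac16.
\end{equation}
Since $\Lambda_0=0$, the first claim follows.

Fix $t'<t$. The second fact applies to every exponential tilt of $\nu_{t'}$. The
logarithmic moment generating function of $\nu_{t'}$ therefore has Hessian at
most $\sigma^2\mathrm{Id}$. Moreover,
$d\nu_t/d\nu_{t'}\le\exp(\Lambda_t-\Lambda_{t'})$. For any $q\in\R^n$, Jensen's
inequality now gives
\[
q^\top(\bar z^t-\bar z^{t'})\le\log\int e^{q^\top(y-\bar z^{t'})}d\nu_t(y)
\le\Lambda_t-\Lambda_{t'}+\frac{\sigma^2}2\|q\|^2.
\]
Taking $q=(\bar z^t-\bar z^{t'})/\sigma^2$ yields
$\|\bar z^t-\bar z^{t'}\|^2\le2\sigma^2(\Lambda_t-\Lambda_{t'})$. By
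\eqref{eq:center}, each center is within $\sigma/10$ of the corresponding mean.
Using \eqref{eq:incr} and $\sqrt2+\sqrt6/5<2$, we conclude that
\begin{equation}\label{eq:move}
\|z^t-z^{t'}\|^2\le4\sigma^2(\Lambda_t-\Lambda_{t'}).
\end{equation}

Consider the dyadic intervals $[k2^l,(k+1)2^l]\subseteq[0,T]$ with
$0\le l\le J-1$. Every subinterval of $[0,T]$ with integer endpoints is a union
of at most $2J$ of them with disjoint interiors. By the Cauchy--Schwarz
inequality, the squared increment of $z_i$ over the subinterval is at most $2J$
times the sum of its squared increments over these pieces. Subintervals with
disjoint interiors use different pieces. Therefore
\[
V_i\le2J\sum_{[t',t]\text{ dyadic}}\|z_i^t-z_i^{t'}\|^2.
\]
We sum over $i$ and apply \eqref{eq:move}. The sum telescopes for each of the
$J$ lengths, so $V\le2J\cdot J\cdot4\sigma^2\Lambda_T$, as claimed.
\end{proof}

Let $\gamma_t$ and $\chi_t$ denote the values of $\gamma$ and $\chi$ at the step
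selected in round $t$.

\begin{lemma}\label{lem:gains}
We have
$\displaystyle\sum_{t<T}\E\gamma_t\le\frac{7T}{A^2}+\frac{12}{A}\,\E\Lambda_T$.
\end{lemma}

\begin{proof}
Fix $i\in\Sb$. Let $y_0:=w_i^0$, and let $y_1,\dots,y_m$ be the values of $v_i$
after the accepted steps on block $i$. Let $b_0:=z_i^0=0$, and let $b_j$ be the
value of $z_i$ when $y_j$ was computed. Then
\[
\|y_j-y_{j-1}\|^2\le3\bigl(\|y_j-b_j\|^2+\|b_j-b_{j-1}\|^2
+\|y_{j-1}-b_{j-1}\|^2\bigr),
\]
and summing gives
\[
\sum_{j=1}^m\Bigl(\frac12\|y_j-y_{j-1}\|^2-3\|y_j-b_j\|^2\Bigr)
\le\frac32\bigl(\|w_i^0\|^2+V_i\bigr).
\]
The quantity $f(w)+r$ starts at $\Phi(w^0)\le4$, remains nonnegative, and changes
only at accepted steps. By \eqref{eq:gain}, \eqref{eq:start}, and
Lemma~\ref{lem:centers}, the sum of all accepted gains is thus at most
\[
4+\frac32\lambda(2+V)\le7+12A\Lambda_T/T.
\]
The selected step is uniform and independent of the steps of its round, so the
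expectation of this sum is $B\theta\sum_t\E\gamma_t$. The result follows from
$B\theta\ge A^2/T$.
\end{proof}

The next lemma explains the pinning rule. It bounds the sampling error in any
fixed direction $y$ in terms of the single block $y_I$ that is pinned. We set
$y_I:=0$ if no block is pinned.

\begin{lemma}\label{lem:pin}
Fix $G$, $P\supseteq S$, and $y\in\R^n$. Draw $\Gt$ and $I$ as in
Section~\ref{sec:alg}, and put $W:=2\E\|y_I\|^2$. Then
$\E\|\Gt_\Sb\|^2\le\Gamma^2$, and there are random variables $\zeta$ and
$\zeta'\ge0$ such that
\[
(\Gt-G)^\top y\le\zeta+\|\Gt_\Sb\|\,\zeta',\qquad
\E\zeta^2\le\Gamma^2W,\qquad \E(\zeta')^2\le W.
\]
\end{lemma}

\begin{proof}
The bound on $\E\|\Gt_\Sb\|^2$ follows from \eqref{eq:Gt} and $p_i\le1$. If
$\Gamma=0$, we take $\zeta=\zeta'=0$. Otherwise, let
$q_i:=\|G_i\|^2/(p_i\Gamma^2)$ for $i\notin P$.

Suppose that $q_i>0$. Given $\xi_i=1$, we have $\|\Gt_i\|^2=\Gamma^2q_i/p_i$,
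while the squared norms of the other unpinned blocks have a sum with mean at most
$\Gamma^2$. By Jensen's inequality,
\[
\Pr(I=i)\ge p_i\,\frac{q_i/p_i}{q_i/p_i+1}=\frac{p_iq_i}{p_i+q_i}
\ge\frac12\min\{p_i,q_i\}.
\]
It follows that
\begin{equation}\label{eq:W}
\sum_{i\notin P}\min\{p_i,q_i\}\|y_i\|^2\le W.
\end{equation}

Let $H:=\{i\notin P:q_i>p_i\}$, and define
\[
\zeta:=\sum_{i\notin P\cup H}(\Gt_i-G_i)^\top y_i-\sum_{i\in H}G_i^\top y_i,
\qquad
\zeta':=\Bigl(\sum_{i\in H}\xi_i\|y_i\|^2\Bigr)^{1/2}.
\]
Then $(\Gt-G)^\top y-\zeta=\sum_{i\in H}\Gt_i^\top y_i\le\|\Gt_\Sb\|\zeta'$. Also
$\E(\zeta')^2=\sum_{i\in H}p_i\|y_i\|^2\le W$ by \eqref{eq:W}. The first sum in
$\zeta$ has independent terms of mean zero, and the second is deterministic.
Applying the Cauchy--Schwarz inequality to the second, we obtain
\[
\E\zeta^2\le\Gamma^2\sum_{i\notin P\cup H}q_i\|y_i\|^2
+\Gamma^2\sum_{i\in H}p_i\|y_i\|^2\le\Gamma^2W. \qedhere
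\]
\end{proof}

To measure the mass removed near $x^*$, let $Z$ be a centered Gaussian vector,
independent of the algorithm. Its coordinates are independent, with variance
$\rho/A$ in the stiff blocks and $\sigma^2$ in the others. Let $\nu^*$ be the law
of $x^*+Z$.

\begin{lemma}\label{lem:cut}
Condition on the history up to and including the selection of a step in round
$t$. Let $W_t$ be the quantity $W$ of Lemma~\ref{lem:pin} for $y=x^*-z^t$. Then
\[
\E\,c_t(x^*+Z)\le4\chi_t+2\gamma_t+\frac5A+\frac{A^2W_t}{\tau}.
\]
\end{lemma}

\begin{proof}
Write
\[
\Gt^\top(x^*+Z-z^t)=\Gt^\top Z+(\Gt-G)^\top y-G^\top(z^t-x^*),
\]
and let $X:=\omega\|\Gt_\Sb\|+\Gt_\Sb^\top Z_\Sb+\zeta$. Since $\Gt_S=G_S$,
Lemmas~\ref{lem:step} and~\ref{lem:pin} give
\[
s+\Gt^\top(x^*+Z-z^t)\le2\chi_t+\gamma_t+(X-\tau\Gamma^2)
+\Bigl(G_S^\top Z_S-\frac\rho2\|G_S\|^2\Bigr)+\|\Gt_\Sb\|\zeta'.
\]
We divide by $s$, which is at least $1/2$ and at least $\omega\|\Gt_\Sb\|$, and
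take positive parts:
\begin{equation}\label{eq:ct}
c_t(x^*+Z)\le4\chi_t+2\gamma_t+2(X-\tau\Gamma^2)_+
+2\Bigl(G_S^\top Z_S-\frac\rho2\|G_S\|^2\Bigr)_++\frac{\zeta'}\omega .
\end{equation}

The third term vanishes if $\Gamma=0$, and the fourth vanishes if $G_S=0$.
Otherwise we use $(\alpha-\alpha')_+\le\alpha^2/(4\alpha')$, which holds for
$\alpha'>0$. Lemma~\ref{lem:pin} gives
$\E X^2\le3\Gamma^2(\omega^2+\sigma^2+W_t)$, and $\sigma^2\le\omega^2=\tau/A$.
The third term therefore has mean at most $3/A+3W_t/(2\tau)$. Since
$\E(G_S^\top Z_S)^2=\rho\|G_S\|^2/A$, the fourth has mean at most $1/A$. The last
has mean at most
\[
\sqrt{\frac{AW_t}{\tau}}\le\frac1{2A}+\frac{A^2W_t}{2\tau}.
\]
Adding these bounds and using $A^2\ge3$ completes the proof.
\end{proof}

We can now bound the success probability and the cost of a phase. Define
\begin{equation}\label{eq:C}
\cC:=h\min\{h,N\}+\sum_{i:\,K_i\le h}K_i.
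\end{equation}

\begin{theorem}\label{thm:phase}
Let $\Delta\ge\epsilon/4$. A phase, with its early stop, makes $O(\cC\cL^2)$
calls. If its input is $2\Delta$-good, then its output is $\Delta$-good with
probability at least $1/40$.
\end{theorem}

\begin{proof}
We first omit the early stop and denote the success probability by $\pi$. Then
$\E\chi_t\le\pi$ for every $t$.

The ratio of $\sigma^2$ to $\rho/A$ is $A^2(1+M^2/T)$, which lies between $1$ and
$A^2(1+M)^2$. The stiff blocks have total dimension at most $h$. The formula for
the relative entropy of two Gaussians and \eqref{eq:T} therefore give
\[
\mathrm{KL}(\nu^*\|\nu_0)\le\frac{\|x^*\|^2}{2\sigma^2}+h\log(A(1+M))
\le\frac{3T}{2A}.
\]
Changing measure to $\nu^*$ in the definition of $\Lambda_T$ and applying
Jensen's inequality, we have for every outcome
\begin{equation}\label{eq:gibbs}
\Lambda_T\le\mathrm{KL}(\nu^*\|\nu_0)+\sum_{t<T}\int c_t\,d\nu^*.
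\end{equation}

Since $z^0=0$, we have $\|x_i^*-z_i^t\|^2\le2\|x_i^*\|^2+2V_i$ for all $i$ and
$t$. No block is pinned twice, so
\[
\sum_{t<T}\E W_t\le2\,\E\sum_i\max_t\|x_i^*-z_i^t\|^2\le4\,\E(1+V)
\le\frac{36AJ^2}{T}\,\E\Lambda_T.
\]
The last inequality uses Lemma~\ref{lem:centers}, including
$1\le6\Lambda_T/T\le AJ^2\Lambda_T/T$.

We take expectations in \eqref{eq:gibbs} and apply Lemmas~\ref{lem:cut}
and~\ref{lem:gains}. Since $A^2/\tau=T/(A^2J^2)$, the result is
\[
\E\Lambda_T\le\frac{3T}{2A}+4\pi T+\frac{14T}{A^2}+\frac{5T}A
+\frac{24+36}{A}\,\E\Lambda_T.
\]
With $A=300$ and $\Lambda_T\ge T/6$, this gives
\[
4\pi\ge\frac45\cdot\frac16-\frac{13}{600}-\frac{14}{90000}>0.11.
\]
The expected number of draws with $\xi_i=1$ is at most
$T\sum_{i\in\Sb}p_i=16A^4/\theta$. By Markov's inequality, the early stop occurs
with probability at most $1/1000$. The success probability with the early stop is
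thus at least $0.0275-0.001>1/40$.

The start and the block steps use $1+2TB\le1+2T+2A^2/\theta$ calls. The pinned
blocks use at most $T\min\{N,h+T\}$ calls, and the sampled blocks use at most
$16000A^4/\theta$. Since $T=O(h\cL)$ and
$1/\theta=2J\sum_{i\in\Sb}K_i$, the total is $O(\cC\cL^2)$.
\end{proof}

\subsection{Overall Complexity}

We now return to the original scale.

\begin{theorem}\label{thm:main}
Let $f$ be convex and satisfy \eqref{eq:L}, let the $\psi_i$ be proper, closed,
and convex, and let $F$ have a minimizer within distance $R$ of $x^0$. For any
block sizes, Algorithm~\ref{alg:outer} makes $O(\cC\cL^4)$ calls and returns $x$
with $\E F(x)-F^*\le\epsilon$. The implied constant is absolute.
\end{theorem}

\begin{proof}
After the changes of Section~\ref{sec:alg}, the origin minimizes $f$ and
$\|\bar x^0\|^2\le NR^2$. Hence
\[
f(\bar x^0)\le f(0)+\frac12NR^2\sum_iL_i\le f(x^*)+\Delta_0.
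\]
The definition of $\bar x^0$ gives
$\psi(\bar x^0)+\Delta_0\|\bar x^0\|^2/R^2\le\psi(x^*)+\Delta_0$. Adding the two
inequalities shows that $\bar x^0$ is $\Delta_0$-good.

If $\bar x^{k-1}$ is $\Delta_{k-1}$-good, then by Theorem~\ref{thm:phase} the
point $\bar x^k$ fails to be $\Delta_k$-good with probability at most
$(39/40)^{60k_0}\le4^{-k_0}$. The error of the output is therefore at most
$2\Delta_{k_0}=\epsilon/2$, except with probability at most
$k_04^{-k_0}\le2^{-k_0}$. It is always at most $2\Delta_0=2^{k_0}\epsilon/2$. Its
expectation is thus at most $\epsilon$.

There are $60k_0^2=O(\cL^2)$ phases. The initial gradient costs
$N\le|S|+\sum_{i\in\Sb}K_i\le\cC$ calls. Theorem~\ref{thm:phase} now gives the
stated total.
\end{proof}

\section{Blocks of Bounded Size}\label{sec:bounded}

This case includes coordinate descent for $\ell_1$ regularization and box
constraints, as well as group regularizers with small groups. The bound of
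Theorem~\ref{thm:main} then takes the form announced in the introduction.

\begin{corollary}\label{cor:bounded}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $n_i\le b$ for all
$i$. Then Algorithm~\ref{alg:outer} makes $O(b^2\cK\cL^4)$ calls.
\end{corollary}

\begin{proof}
Suppose that $h\ge2$. By the minimality of $h$, the blocks with $K_i>h-1$ have
total dimension at least $h$. There are therefore at least
$m:=\lceil h/b\rceil$ of them. For $i\le m$, we have $K_i\ge h/2\ge i/2$, and so
$\cK\ge m^2/4\ge h^2/(4b^2)$. The inequality $\cK\ge h^2/(4b^2)$ also holds when
$h=1$.

In the sum in \eqref{eq:C}, the terms with $i<h$ contribute at most $h^2$. The
other terms satisfy $K_i=\min\{i,K_i\}$. Hence $\cC\le2h^2+\cK\le9b^2\cK$.
\end{proof}

For instance, suppose that $L_i\le L\,i^{-a}$ for a fixed $a>2$. Splitting the
sum $\cK$ at $i=\lceil(LR^2/\epsilon)^{1/(2+a)}\rceil$ gives
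\[
\cK=O\bigl(N+(LR^2/\epsilon)^{2/(2+a)}\bigr).
\]
The exponent is smaller than the exponent $1/2$ of accelerated BCD.

Restarting gives linear convergence under the quadratic growth condition
\begin{equation}\label{eq:growth}
F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\Omega)^2\quad\text{for all }x,
\end{equation}
where $\Omega\ne\emptyset$ is the solution set and $\mu>0$.

\begin{corollary}\label{cor:growth}
Let $f$ and $\psi$ be as in Theorem~\ref{thm:main}, let $n_i\le b$, and let
\eqref{eq:growth} hold. Suppose that $\mu$ and a finite positive bound
$E_0\ge F(x^0)-F^*$ are known. Define $\cK$ and $\cL$ by \eqref{eq:K} with
$K_i:=1+\sqrt{8L_i/\mu}$. For any integer $k\ge1$ and $\delta\in(0,1)$, a point
with $F(x)-F^*\le2^{-k}E_0$ can be found with probability at least $1-\delta$
using $O(b^2\cK\cL^4k\log(2k/\delta))$ calls.
\end{corollary}

\begin{proof}
A point with error at most $E$ is within $R=\sqrt{2E/\mu}$ of $\Omega$. We run
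Algorithm~\ref{alg:outer} from this point with $\epsilon=E/4$, which gives the
stated $K_i$. By Markov's inequality, the new error is at most $E/2$ with
probability at least $1/2$. The best of $\lceil\log_2(2k/\delta)\rceil$
independent runs fails with probability at most $\delta/k$. We repeat this $k$
times and take a union bound.
\end{proof}

We turn to optimality. We use the lower bound of Dorn et al.\
\cite[Theorem~2.1]{Dor26}, whose hard instances are quadratics, in the following
form.

\begin{lemma}[\cite{Dor26}]\label{lem:dorn}
There are absolute constants $c_0,C_0>0$ with the following property. Let
$m\ge C_0$ and $LR^2/\epsilon\ge C_0$. Consider the convex quadratics on $\R^m$
that have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. If a
randomized method uses at most $k$ exact function values and has expected error
at most $\epsilon$ on each of them, then
$k\ge c_0m\min\{m,\sqrt{LR^2/\epsilon}\}$.
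\end{lemma}

\begin{theorem}\label{thm:lower}
Fix any block sizes, constants $L_1\ge\dots\ge L_N\ge0$, and $R,\epsilon>0$.
Suppose that a randomized method makes at most $k$ calls and has expected error
at most $\epsilon$ on every problem satisfying the assumptions of
Theorem~\ref{thm:main} with these parameters. Then
\[
k\ge\frac{c\,\cK}{1+\log N}
\]
for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
We may take $x^0=0$. Let $m$ maximize $i\min\{i,K_i\}$ over $i$, and let $Q$ be
the maximum. Then $\cK\le\sum_iQ/i\le Q(1+\log N)$, so it suffices to show that
$k\ge cQ$.

Suppose first that $\min\{m,K_m\}\ge C_0+2$. Take $\psi\equiv0$, and let $f$ be a
quadratic from Lemma~\ref{lem:dorn}, with $L=L_m$, applied to the first
coordinates of blocks $1,\dots,m$. Then \eqref{eq:L} holds. Central differences
are exact for quadratics, so three function values simulate one call. Since
$\sqrt{L_mR^2/\epsilon}=K_m-1\ge\max\{C_0+1,K_m/2\}$, Lemma~\ref{lem:dorn}
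applies and gives $3k\ge c_0Q/2$.

Otherwise $Q\le(C_0+2)N$, and it suffices to show that $k>N/4$. Let $q$ be a
uniformly random unit vector in the $N$-dimensional space spanned by the first
coordinates of all blocks. With $\mu:=8\epsilon/R^2$, take
\[
f(x)=-\mu R\,q^\top x,\qquad \psi(x)=\frac\mu2\|x\|^2.
\]
Then \eqref{eq:L} holds, $x^*=Rq$, and $F(x)-F^*=\frac\mu2\|x-Rq\|^2$.

Suppose that $k\le N/4$, and fix the random seed of the method. Each call reveals
two linear functionals of $q$. By orthonormalizing them and adding further ones
if necessary, we may assume that the method sees exactly $2k$ adaptively chosen
orthonormal components of $q$. By rotational invariance, the remaining component
of $q$ has conditional mean zero and expected squared norm $1-2k/N\ge1/2$. The
expected error is therefore at least $\mu R^2/4=2\epsilon$. Averaging over the
seed gives a contradiction.
\end{proof}

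For blocks of bounded size, Corollary~\ref{cor:bounded} and
Theorem~\ref{thm:lower} show that the oracle complexity is $\cK$, up to a power
of $\cL$. They also show how many large constants can be ignored. If
$k^2\le\sum_{i>k}K_i$, then $\cK\le2\sum_{i>k}K_i$, and $L_1,\dots,L_k$ enter
only through $\cL$. Conversely, if $K_k\ge k$, then $\cK\ge k^2/2$, so the
additive cost $k^2$ cannot be reduced by more than logarithmic factors.

\section{Related Work}\label{sec:related}

The setting \eqref{eq:F}--\eqref{eq:L} is the convex case of Lee and Wright
\cite{LW20}. After an initial linear phase, their bound for Lipschitz sampling is
of order $\sum_iL_iR_0^2/\epsilon$, where $R_0$ is the largest distance from the
initial level set to the solution set. They also treat nonconvex $f$, inexact
subproblems, and line searches that do not need the $L_i$. We do not address
these.

For accelerated methods, the dependence on the constants was reduced to
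$\sqrt{N\sum_iL_i}$ by Lee and Sidford \cite{LS13}. Allen-Zhu et al.\
\cite{AQRY16} and Nesterov and Stich \cite{NS17} reduced it to
$\sum_i\sqrt{L_i}$. Unlike ours, these methods do not use function values.
Fercoq and Richt\'arik \cite{FR15} and Qu and Richt\'arik \cite{QR16} developed
proximal versions. The update \eqref{eq:wplus} and the upper estimate $r$ of the
regularizer are adapted from \cite{FR15}. Paying for the norm of $G$ with the
gain of a descent step is the linear coupling idea of \cite{AO17}. Halving a
quadratic regularizer between phases follows \cite{AH16}.

The closest earlier attempts to remove large constants treat them in a separate
loop. Diakonikolas and Orecchia \cite{DO18} eliminate the constant of one block,
assuming that exact minimization over that block is available at every
iteration. Gladin, Alkousa, and Gasnikov \cite{GAG21} apply Vaidya's method to a
block of dimension $d$ and an accelerated method to the remaining, strongly
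convex, variables. They use $\tilde O(d\sqrt{L/\mu})$ gradients in those
variables. Fomin and Gasnikov \cite{FG26} show how to avoid accurate inner solves
in saddle-point problems with a low-dimensional block. Doikov, Stich, and Jaggi
\cite{DSJ24} remove large Hessian eigenvalues by preconditioning, using
second-order information.

Our cuts descend from the center-of-gravity method \cite{Lev65,New65} and its
randomized version \cite{BV04}. Centroids of log-concave measures were used for
learning in \cite{GNT04}. The comparison \eqref{eq:gibbs} with a shifted Gaussian
is standard in online learning; see \cite{KN04}. The estimate for the means in
Lemma~\ref{lem:centers} is a transportation argument as in \cite{BG99}, and the
dyadic step is the Rademacher--Menshov argument for square variation
\cite{LL12}. We have not seen the pinning rule of Lemma~\ref{lem:pin} elsewhere,
nor the use of square variation to couple moving centers with proximal block
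steps.

Nearly quadratic lower bounds for nonsmooth optimization from function values are
due to Kerger \cite{Ker26} for deterministic methods and to Zhang et al.\
\cite{ZZQL26} for randomized ones. The substance of Theorem~\ref{thm:lower} lies
in the smooth bound of \cite{Dor26}. What our upper bound adds is that, up to
logarithms and for bounded blocks, the hardest problems for any list of constants
are already found on a group of leading blocks with a common constant.

\section{Implementation}\label{sec:impl}

Counting calls is meaningful for BCD only if a call is cheap. Consider the class
$f(x)=g(Cx)$ discussed in \cite{LW20}, where $C$ has $l$ rows and $g$ and
$\nabla g$ cost $O(l)$ operations. Algorithm~\ref{alg:phase} can store $Cw$ and
$Cv$. Then $Cu$ is a combination of these two vectors, and a block step needs
$O(l)$ operations and one product with each of $CU_i$ and its transpose. The
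reset \eqref{eq:reset} needs one block product per stiff block. Every block of a
cut is evaluated at the same stored point $u$. The oracle is never called at the
center $z$, so $Cz$ is never needed. The work involving $C$ per call is therefore
of the same kind as in ordinary BCD.

The additional work lies in the centers. The measure $\nu_t$ is the product of a
centered Gaussian and a log-concave measure on the span of the cut vectors, which
has dimension at most $T=O(h\cL)$. Condition \eqref{eq:center} requires only
constant accuracy in the metric $\Sigma_t^{-1}$, so the sampling methods of
\cite{BV04,LV07} are natural candidates. We have not optimized this work, the
constants, or the logarithmic factors. We report no experiments and make no claim
of practical speed.

\section{Conclusions}\label{sec:concl}

For convex problems with a block-separable regularizer and blocks of bounded
size, the number of calls to a value and partial-gradient oracle needed for
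expected error $\epsilon$ is $\sum_i\min\{i,1+\sqrt{L_iR^2/\epsilon}\}$, up to
logarithmic factors. The method that attains this bound adapts its geometry
through cuts and its sampling through pinned blocks. We leave open whether the
same bound can be reached without function values, and what the complexity is
when the block sizes are unbounded.

\end{document}
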